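# Equilibrium Refinement without Backward Induction: A Sampling Proof That One-Sided Quasi-Perfect Equilibria Are Nash

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-sided quasi-perfect equilibrium of Farina and Sandholm models a flawless machine playing against an opponent who may err. Their main theorem states that every such equilibrium is a Nash equilibrium. The published proof locates a strictly suboptimal action in a hypothetical counterexample and tracks it along a convergent sequence, which implicitly requires optimal continuation values and their continuity. In this paper, we give a direct proof that assigns no value to any action. A pure strategy that avoids all actions of probability below $\epsilon$ is an exact best response, and by a union bound a sampled pure strategy avoids them with probability $1-O(\epsilon)$. The proof is self-contained, covers general-sum games, and gives an explicit error bound. We also give short proofs of the accompanying existence and linear programming results, and correct a boundary case in the lemma behind them.

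## 1 Introduction

A Nash equilibrium may prescribe poor play after a mistake. Trembling-hand refinements address this by giving mistakes a small probability $\epsilon$ and letting $\epsilon$ vanish. The quasi-perfect equilibrium (QPE) of van Damme [12] is one such refinement. Farina and Sandholm [2] introduced a *one-sided* version, in which only one player trembles. Their Theorem 1 shows that the concept is a refinement, that is, that every one-sided QPE is a Nash equilibrium.

Their proof is by contradiction and has three steps. If the limit strategy is not a best response, it plays a strictly suboptimal action at an information set that is reached. That action remains strictly suboptimal near the limit. It can then be completed to a pure continuation that violates quasi-perfection. These steps are stated briefly, but they rest on dynamic programming. For example, suppose that a player can stop and receive $0$, or continue and then choose between $+1$ and $-1$. The strategy (stop, $-1$) is not optimal, although no change of a single action raises its payoff. So "suboptimal" must refer to the best possible continuation. A complete version of the argument has to define continuation values, prove the first step by induction on the tree, and prove that the values are continuous.

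Related arguments use similar tools. Hou et al. [5, Lemma 2] link optimal pure strategies to locally optimal actions through a maximal payoff function. Marchesi et al. [7, Lemmas 2 and 3] identify optimal dual variables with continuation values. A shorter route exists for concepts *defined* through perturbed games, where one approximates each deviation by feasible ones, as Ganzfried [3, Proposition 1] does for observable perfect equilibrium. The definition of one-sided QPE supplies no perturbed game, so that route would first need a representation theorem like the one of Gatti et al. [4] for two-sided QPE.

In this paper, we prove the theorem at full strength with one summation and one union bound. We sample a pure strategy from the trembling strategy and show that it is a best response with probability $1-O(\epsilon)$. There are no continuation values, conditional expectations, or inductions. The sampling identity is due to Kuhn [6]. Our intermediate goal, that inferior pure strategies receive little probability, is the condition in Myerson's $\epsilon$-perfect equilibrium [9], and it reflects the known fact that QPEs are normal-form perfect [12]. Approximation guarantees for two-sided $\epsilon$-refinements appear in the work of Etessami [1]. Our contribution is the short derivation from the definition.

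## 2 Extensive-form games

We consider finite two-player games with perfect recall, possibly with chance moves. The players are the *machine* $m$ and the *imperfect player* $h$, with expected utilities $u_m$ and $u_h$. A *strategy* assigns a distribution over actions to each information set of its player. It is *pure* if all these distributions are deterministic.

Perfect recall means that all nodes of an information set $J$ are preceded by the same list of the owner's information sets and actions. We call $J$ a *successor* of $I$, written $J\succeq I$, if $I=J$ or $I$ occurs in that list.¹ An information set is *initial* if its list is empty. Thus every $J$ is a successor of exactly one initial information set: the first in its list, or $J$ itself if the list is empty.

For a strategy $\tau$ of $h$, we write $s\sim\tau$ for the pure strategy obtained by drawing an action from $\tau$ independently at each information set. No path meets an information set twice, so every leaf is reached with the same probability whether the draws are made in advance or during play. Hence

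$$u_h(\pi_m,\tau)=\mathbb E_{s\sim\tau}\,u_h(\pi_m,s).\tag{1}$$

We let $n$ be the number of information set-action pairs of $h$, and $\Delta$ the difference between the largest and smallest leaf payoffs of $h$.

¹ The sentence defining $\succeq$ in [2] interchanges its two arguments. We follow the meaning used in the proofs of that paper.

## 3 Nash equilibrium and its refinements

A strategy is a *best response* if it maximizes its player's expected utility against the opponent's strategy. A *Nash equilibrium* is a pair of mutual best responses. Quasi-perfection modifies the notion of best response. We use the formulation in [2], which follows Miltersen and Sørensen [8].

**Definition 1** (Local purification). *Let $I$ be an information set of $h$. An* $I$-local purification *of $\pi_h$ is obtained by replacing $\pi_h$ with a deterministic choice at every $J\succeq I$ and leaving it unchanged elsewhere. It is*

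- $\epsilon$-consistent *if each of these choices has probability at least $\epsilon$ under $\pi_h$;*
- optimal *against $\pi_m$ if it maximizes $u_h(\pi_m,\cdot)$ among the $I$-local purifications of $\pi_h$.*

**Definition 2** ($\epsilon$-quasi-perfect best response). *The strategy $\pi_h$ is an* $\epsilon$-quasi-perfect best response *to $\pi_m$ if it gives every action positive probability and, for every $I$, all its $\epsilon$-consistent $I$-local purifications are optimal against $\pi_m$.*

## 4 One-sided quasi-perfect equilibrium

**4.1 Definition and main theorem.** In the one-sided concept, Definition 2 is imposed on the imperfect player only.

**Definition 3** (One-sided QPE [2]). *A pair $(\pi_m,\pi_h)$ is a* one-sided $\epsilon$-quasi-perfect profile *if $\pi_m$ is a best response to $\pi_h$ and $\pi_h$ is an $\epsilon$-quasi-perfect best response to $\pi_m$. A* one-sided QPE *is a limit of such profiles along a sequence $\epsilon\to0^+$.*

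**Theorem 1.** *In a one-sided $\epsilon$-quasi-perfect profile, no player can gain more than $n\Delta\epsilon$ by deviating. Consequently, every one-sided QPE is a Nash equilibrium.*

*Proof.* Let $(\pi_m,\pi_h)$ be such a profile. The machine gains nothing, by definition. Write $U=u_h(\pi_m,\cdot)$, which is a sum over leaves. Grouping the leaves by the first information set of $h$ on their path gives

$$U=c+\sum_{I\text{ initial}}U_I,$$

where the constant $c$ collects the leaves reached without a move by $h$, and $U_I$ depends only on play at the successors of $I$. These sets of successors are disjoint.

Call a pure strategy *typical* if each of its actions has probability at least $\epsilon$ under $\pi_h$. Let $s$ be typical, let $s'$ be any pure strategy, and let $I$ be initial. Overwrite $\pi_h$ at the successors of $I$, once with $s$ and once with $s'$. This gives two $I$-local purifications whose utilities differ by $U_I(s)-U_I(s')$. The first is $\epsilon$-consistent and hence optimal, so the difference is nonnegative. Summing over $I$ gives $U(s)\ge U(s')$.

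Now let $\tau$ be any deviation, and draw $s\sim\pi_h$ and $s'\sim\tau$. For $s$ not to be typical, it must contain one of at most $n$ actions, each drawn with probability below $\epsilon$. By (1) and the union bound,

$$U(\tau)-U(\pi_h)=\mathbb E\,[U(s')-U(s)]\le\Delta\cdot\Pr[s\text{ is not typical}]\le n\Delta\epsilon .$$

The gain from a fixed deviation is continuous in the profile, so it is at most $0$ at any limit as $\epsilon\to0^+$. □

The proof does not assume that the game is zero-sum. It applies whether limits are taken in action probabilities or in the sequence form, since expected utilities are continuous in both.

**4.2 Existence and trembling linear programs.** For completeness, we also prove the companion results of [2, Section 4]. They concern zero-sum games and are not needed for Theorem 1.

We use the sequence form [13]. A *sequence* is either the empty sequence $\varnothing$ or a pair $\sigma=(J,a)$, standing for the player's actions up to and including action $a$ at $J$. Its length is $|\sigma|$, and $p(J)$ is the sequence leading to $J$. A strategy is represented by the vector $\boldsymbol x$ in which $x[\sigma]$ is the product of the action probabilities along $\sigma$. These vectors form a polytope

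$$X_i=\{\boldsymbol x\ge\boldsymbol 0:\boldsymbol F_i\boldsymbol x=\boldsymbol f_i\},$$

whose equations are $x[\varnothing]=1$ and $\sum_a x[J,a]=x[p(J)]$. The utilities take the form $u_m=-u_h=\boldsymbol x_m^\top\boldsymbol A\boldsymbol x_h$. With the Miltersen–Sørensen lower bounds $\ell_\epsilon[\sigma]=\epsilon^{|\sigma|}$, the perturbed game of [2] is

$$\max_{\boldsymbol x_m\in X_m}\ \ \min_{\boldsymbol x_h\in X_h,\ \boldsymbol x_h\ge\boldsymbol\ell_\epsilon}\ \boldsymbol x_m^\top\boldsymbol A\boldsymbol x_h .\tag{2}$$

The next three statements are proved in the appendix.

**Lemma 1.** *For $\epsilon'>\epsilon>0$, every saddle point of (2) is a one-sided $\epsilon'$-quasi-perfect profile.*

**Corollary 1.** *A one-sided QPE exists in every finite two-player zero-sum game with perfect recall.*

**Proposition 1.** *Let $\boldsymbol x_m^*$ be a limit point, as $\epsilon\to0^+$, of the $\boldsymbol x_m$-components of optimal solutions to*

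$$\mathcal P(\epsilon):\quad\begin{cases}\max\ \ (\boldsymbol A\boldsymbol\ell_\epsilon)^\top\boldsymbol x_m+(\boldsymbol f_h-\boldsymbol F_h\boldsymbol\ell_\epsilon)^\top\boldsymbol v\\ \ \text{s.t.}\ \ \ \boldsymbol A^\top\boldsymbol x_m-\boldsymbol F_h^\top\boldsymbol v\ge\boldsymbol 0,\quad\boldsymbol x_m\in X_m,\quad\boldsymbol v\text{ free}.\end{cases}$$

*Then $\boldsymbol x_m^*$ is the machine's strategy in a one-sided QPE.*

Our proof of Lemma 1 combines two known ideas. The first is that actions of probability above $\epsilon$ have slack lower bounds [8, 2]. The second is complementary slackness, which Marchesi et al. [7, Theorem 2] apply to perturbed best responses. We compare purifications directly through their reduced costs. This avoids both the feasible perturbation constructed in [8, 2] and the identification of dual variables with continuation values in [7]. The deductions of Corollary 1 and Proposition 1 follow [2].

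**4.3 A word of caution: The threshold in Lemma 1 must be strict.** Lemma 1 of [2] is stated with $\epsilon'=\epsilon$, and in that form it fails. Suppose that the only move in the game is a choice by $h$ between payoffs $0$ and $-1$, and let $\epsilon<1/2$. The unique solution of (2) gives the worse action probability exactly $\epsilon$. Choosing that action is then an $\epsilon$-consistent purification that is not optimal. Taking $\epsilon'=2\epsilon$ repairs the statement and has no effect on the limit points.

## 5 Conclusions, discussion, and future research

We showed that one-sided QPEs are Nash equilibria by comparing whole pure strategies. The definition of quasi-perfection already speaks about complete continuations, so there is no need to break them into single actions and reassemble them.

The proof also shows which assumptions matter. It uses Definition 2 only at initial information sets, and it never uses the positivity of action probabilities. Since it holds the opponent fixed, it applies unchanged to any number of players, any subset of whom tremble. A natural next question is whether sampling also simplifies the stronger guarantees of quasi-perfection, which concern information sets that are not reached in the limit.

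## A Existence and the trembling linear program formulation

We use two textbook facts.

- **Linear programming duality** [11]. If $\{\boldsymbol z:\boldsymbol F\boldsymbol z=\boldsymbol f,\ \boldsymbol z\ge\boldsymbol\ell\}$ is nonempty and bounded, then the minimum of $\boldsymbol c^\top\boldsymbol z$ over it equals the maximum of $\boldsymbol f^\top\boldsymbol v+\boldsymbol\ell^\top\boldsymbol r$ subject to $\boldsymbol r=\boldsymbol c-\boldsymbol F^\top\boldsymbol v\ge\boldsymbol 0$. Both are attained, and optimal solutions satisfy $r[\sigma]=0$ whenever $z[\sigma]>\ell[\sigma]$.
- **The minimax theorem** [10]. A bilinear function on a product of two nonempty polytopes has a saddle point, and every max-min strategy belongs to one.

**Lemma 1.** *For $\epsilon'>\epsilon>0$, every saddle point of (2) is a one-sided $\epsilon'$-quasi-perfect profile.*

*Proof.* Let $(\boldsymbol x_m,\boldsymbol x_h)$ be a saddle point. Then $\boldsymbol x_m$ is a best response, and $\boldsymbol x_h\ge\boldsymbol\ell_\epsilon$ gives every action positive probability. Take an optimal dual solution $(\boldsymbol v,\boldsymbol r)$ of the inner minimization, with $\boldsymbol c=\boldsymbol A^\top\boldsymbol x_m$. Every $\boldsymbol z\in X_h$, whether or not it respects the lower bounds, satisfies

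$$\boldsymbol x_m^\top\boldsymbol A\boldsymbol z=\boldsymbol f_h^\top\boldsymbol v+\boldsymbol r^\top\boldsymbol z.\tag{3}$$

If action $a$ at $J$ has probability at least $\epsilon'$ under $\boldsymbol x_h$, then $x_h[J,a]>\epsilon\,x_h[p(J)]\ge\ell_\epsilon[J,a]$, and so $r[J,a]=0$.

Fix $I$. All $I$-local purifications $\boldsymbol z$ of $\boldsymbol x_h$ agree on $\varnothing$ and on the sequences $(J,a)$ with $J\not\succeq I$, because these sequences contain no action at a successor of $I$. The only part of (3) that varies among them is therefore

$$\sum_{J\succeq I}\sum_a r[J,a]\,z[J,a]\ \ge\ 0.$$

An $\epsilon'$-consistent purification makes every term zero. It thus minimizes the machine's utility among the $I$-local purifications, which means that it is optimal for $h$. □

**Corollary 1.** *A one-sided QPE exists in every finite two-player zero-sum game with perfect recall.*

*Proof.* Let $b$ bound the number of actions at an information set. For $\epsilon\le1/b$, uniform play satisfies the lower bounds, so (2) has a saddle point. By Lemma 1, it is a one-sided $2\epsilon$-quasi-perfect profile. Write these profiles in terms of action probabilities, choosing arbitrarily at information sets that the machine's own strategy excludes. By compactness, they converge along some sequence $\epsilon\to0^+$. □

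**Proposition 1.** *Every limit point $\boldsymbol x_m^*$ of the $\boldsymbol x_m$-components of optimal solutions to $\mathcal P(\epsilon)$, as $\epsilon\to0^+$, is the machine's strategy in a one-sided QPE.*

*Proof.* With $\boldsymbol r=\boldsymbol A^\top\boldsymbol x_m-\boldsymbol F_h^\top\boldsymbol v$, the objective of $\mathcal P(\epsilon)$ is $\boldsymbol f_h^\top\boldsymbol v+\boldsymbol\ell_\epsilon^\top\boldsymbol r$. For $\epsilon\le1/b$ and fixed $\boldsymbol x_m$, duality shows that its maximum over feasible $\boldsymbol v$ is the inner minimum in (2). An optimal $\boldsymbol x_m$ is therefore a max-min strategy of (2). It belongs to a saddle point, which by Lemma 1 is a one-sided $2\epsilon$-quasi-perfect profile.

Take these profiles along a sequence on which $\epsilon\to0^+$ and $\boldsymbol x_m\to\boldsymbol x_m^*$, and pass to a subsequence on which all action probabilities converge. The limit is a one-sided QPE. The sequence form is continuous in the action probabilities, so the machine's strategy in that limit is $\boldsymbol x_m^*$. □
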